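# Chaos in random networks with a bounded number of hyper-excitable neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory predicts that a small fraction of hyper-excitable neurons can make a silent random network chaotic. Here we prove that the fraction can be replaced by a number independent of the network size $N$. We study tanh networks with independent centered Gaussian weights, in which the mature neurons have gain $0<g<1$ and $k$ young neurons have gain $\gamma=\beta^{1/2}N^{1/4}$. If $k$, and then $\beta$, are large constants, the finite network has positive topological entropy with probability arbitrarily close to one. For every $\beta>0$, a single young neuron creates an open set of trajectories with positive Lyapunov exponent, with probability bounded away from zero. This holds even where mean field theory predicts silence. The exponent $1/4$ is sharp in the following sense. When $\gamma=o(N^{1/4})$, with probability tending to one, every trajectory whose mature neurons start near rest decays, and for $g<1/2$ all trajectories decay.

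---

In mean field theory, a random firing-rate network is silent when its synaptic gain is below one and chaotic when it is above [1]. Aljadeff, Stern and Sharpee [2] extended this picture to several cell-types. The squared gain is then replaced by the leading eigenvalue $\Lambda_1$ of a matrix of variances. Motivated by adult neurogenesis, they concluded that a small group of young, hyper-excitable neurons can carry a quiescent circuit into chaos. Their calculation averages over each group, so the small group must still be infinite in the limit. Later rigorous work on their criterion concerns the spectrum of the connectivity matrix [3–5]. It leaves open how few young neurons are enough.

We show that a bounded number is enough, provided their gain is a sufficiently large multiple of $N^{1/4}$. At this scale every synapse still tends to zero and the mean gain is unchanged. Nevertheless the network has positive topological entropy with probability as close to one as desired (Theorem 3). This is a statement about the finite network over infinite time, and it uses no mean field assumption.

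We also show that a single young neuron suffices with probability bounded away from zero (Theorem 2). In that case the chaos occupies an open set of initial states and can occur with $\Lambda_1<1$. Finally, below the scale $N^{1/4}$ a bounded group cannot sustain activity in a resting circuit (Theorem 1).

***The critical scale.*** We use the two-type model of [2], with $k$ young and $N-k$ mature neurons. The weights are independent centered Gaussians. Their variance is $g^2/N$ between mature neurons and $\gamma^2/N$ otherwise. Let $x$ and $y$ be the mature and young activations, and put $\phi=\tanh$ and $b=\gamma/\sqrt N$. Then

$$\dot x=-x+W\phi(x)+bUr,\qquad \dot y=-y+bV^{\mathsf T}\phi(x)+bZr,\tag{1}$$

where $r=\phi(y)$, the entries of $W$ have variance $g^2/N$, and those of $U,V,Z$ have variance one. Products and functions of vectors act coordinatewise, and $|\cdot|$ is the Euclidean norm. Large balls are absorbing, and $h_{\rm top}$ denotes the topological entropy of the time-one map on such a ball.

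Throughout, $0<g<1$ and $k$ are fixed, and $N\to\infty$ with $\gamma^2/\sqrt N\to\beta\in[0,\infty)$. The mean gain tends to $g$. The $2\times2$ variance matrix of [2] has limiting trace $g^2$ and determinant $-k\beta^2$, so

$$\Lambda_1\to\tfrac12\Big(g^2+\sqrt{g^4+4k\beta^2}\Big).$$

The mean field criterion therefore predicts chaos when $k\beta^2>1-g^2$ and silence when $k\beta^2<1-g^2$.

**Theorem 1.** *There is $\rho_g>0$ with the following property. Call the network silent if every trajectory with $|x(0)|\le\rho_g$ and arbitrary $y(0)$ tends to zero. Then $\liminf_N\mathbb P(\text{silent})$ is positive for every $\beta$, and is at least $1-2\beta\sqrt k/(1-g)$. If $g<1/2$, the same bounds hold for the event that all trajectories tend to zero, on which $h_{\rm top}=0$.*

***The memory kernel.*** We first show that the mature circuit acts on the young neurons as a random linear filter. Let $\Xi_0,\Xi_1,\dots$ be independent $k\times k$ standard Gaussian matrices, and set

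$$K(t)=\sum_{m\ge0}g^m\,\Xi_m\,p_{m+1}(t),\qquad p_m(t)=e^{-t}t^m/m!\quad(t\ge0).\tag{2}$$

Its Laplace transform is a Gaussian power series of the kind that governs outlying eigenvalues [6,7]. Related expansions describe networks with low-rank structure [8,9]. We need a nonlinear version, uniform over all times and all signals.

Open the loop by treating $r$ in Eq. (1) as an input. Let $\mathcal R$ be the set of measurable $r:\mathbb R\to[-1,1]^k$, which is compact and metrizable in the weak-\* topology. Let $\mathcal K$ be the Banach space of absolutely continuous matrix kernels $H$ on $[0,\infty)$ with $H(0)=0$ and norm $\int(\|H\|+\|H'\|)$.

We say that a network *realizes $H$ with error $\delta$* if two conditions hold. First, there is a causal map $r\mapsto(x[r],y[r])$ from $\mathcal R$ to bounded solutions of Eq. (1), continuous for locally uniform convergence. Second, for some $\rho>0$, the bounds

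$$|y-H*r|+|\dot y-H'*r|\le\delta,\tag{3}$$

$$\|R(t,s)-H(t-s)\|\le\Delta(t-s),\qquad \sum_{j\ge0}\sup_{[j,j+1]}\Delta\le\delta\tag{4}$$

hold along these solutions, even if the state is displaced by at most $\rho$ at time zero. Here $R(t,s)$ is the linear response of $y(t)$ to an impulse in $r$ at time $s$, and $\Delta$ does not depend on the solution.

**Lemma 1.** *There are random kernels $K_N$, converging in law to $\beta K$ in $\mathcal K$, such that with probability tending to one the network realizes $K_N$ with error $o(1)$.*

*Proof.* Put $c=(1-g)/3$. Bai and Yin [10] proved that $\|W^m\|\le(m+1)g^m+o(1)$ for each fixed $m$. By submultiplicativity we may assume $\|W^m\|\le C(1-2c)^m$ for all $m$. Then $\mathcal P(t)=e^{t(W-1)}$ has norm at most $Ce^{-2ct}$. It is also a combination of the powers of $\hat W=W/(1-c)$ with coefficients at most $e^{-ct}$, and $\sum_m\|\hat W^m\|\le C$.

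Let $u_\alpha$ run over the columns of all the matrices $\hat W^mU$. With probability tending to one,

$$\max_i\sum_\alpha|u_{\alpha,i}|\le\log N,\qquad \sum_{m,\alpha,\alpha',\alpha''}\big|V^{\mathsf T}\hat W^m(u_\alpha u_{\alpha'}u_{\alpha''})\big|\le\sqrt N\log N.\tag{5}$$

Indeed, given $W$, each sum on the left has $L^p$ norm at most $C\sqrt p$. The sum on the right has mean $O(\sqrt N)$, because $V$ is independent of $W$ and $U$. We may also assume $\|V\|\le2\sqrt N$ and $\|Z\|\le\log N$. Below, $\tilde O$ hides powers of $\log N$.

Write $\psi=\phi-\mathrm{id}$, so that $|\psi'(a)|\le a^2$. The linear solution $x^1=b\,\mathcal P*Ur$ has $\|x^1\|_\infty=\tilde O(N^{-1/4})$ and $|\psi(x^1)|=\tilde O(N^{-1/4})$. Hence $x\mapsto x^1+\mathcal P*W\psi(x)$ contracts a ball of small constant radius about $x^1$, in the norm $\sup_t|\cdot|$. Its fixed point $x[r]$ satisfies

$$|x-x^1|+\|x\|_\infty=\tilde O(N^{-1/4}).\tag{6}$$

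The linear equation for $y$ then defines $y[r]$. Continuity in $r$ follows from uniqueness and the Arzelà–Ascoli theorem. By Gronwall's inequality, any solution starting within a small constant distance $\rho_g$ of $x[r](0)$ obeys

$$|x(t)-x[r](t)|\le Ce^{-ct}|x(0)-x[r](0)|.\tag{7}$$

So Eq. (6) survives a displacement of size $\rho=1/N$.

An impulse at time $s$ in channel $a$ produces a response $X=X^1+\mathcal P*W\psi'(x)X$ in the mature neurons, where $X^1=b\,\mathcal P(t-s)Ue_a$. We omit a factor $e^{-c(t-s)}$ from the next bounds. Equation (6) and Gronwall's inequality give $|X-X^1|=\tilde O(N^{-1/4})$. Also $\|X^1\|_\infty=\tilde O(N^{-1/4})$ and $|\psi'(x)+(x^1)^2|=\tilde O(N^{-1/2})$, the latter without the decay factor. Therefore

$$\big|\psi'(x)X+(x^1)^2X^1\big|=\tilde O(N^{-3/4}).$$

Since $b\|V\|=O(N^{1/4})$, this remainder contributes $\tilde O(N^{-1/2})$ to the current $bV^{\mathsf T}\phi'(x)X$. The term $(x^1)^2X^1$ is a combination of the vectors $u_\alpha u_{\alpha'}u_{\alpha''}$ with coefficients $O(b^3)$. By Eq. (5) it contributes $\tilde O(b^4\sqrt N)=\tilde O(N^{-1/2})$. Restoring the time dependence,

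$$\big|bV^{\mathsf T}\phi'(x)X-bV^{\mathsf T}X^1\big|=\tilde O(N^{-1/2})\,e^{-c(t-s)/2}.\tag{8}$$

Filtering by $e^{-t}$ and using $b\|Z\|\to0$ gives Eq. (4) for

$$K_N=b^2\sum_m V^{\mathsf T}W^mU\,p_{m+1}.$$

Integrating Eq. (8) along the inputs $\theta r$, $0\le\theta\le1$, gives Eq. (3). By Eq. (7), a displacement adds only $O(N^{-3/4})$.

Finally, given $W$ and $U$, the matrices $N^{-1/2}V^{\mathsf T}W^mU$ are jointly Gaussian. Their row covariances $N^{-1}(W^mU)^{\mathsf T}W^lU$ tend to $g^{2m}\delta_{ml}I$ by Wick's formula. Their mean norms are at most $C(1-2c)^m$, which controls the tail of the series. ∎

Say that a kernel *forces* a property if, for some $\delta>0$, every network realizing it with error $\delta$ has that property. All nearby kernels then force the property with error $\delta/2$, so the forcing kernels form an open set. Lemma 1 and the portmanteau theorem give

$$\liminf_N\mathbb P(\text{the property holds})\ \ge\ \mathbb P(\beta K\text{ forces it}).\tag{9}$$

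*Proof of Theorem 1.* Given a closed-loop trajectory, extend $r=\phi(y)$ by zero to negative times. Equation (7) gives $x-x[r]\to0$, and hence $y-y[r]\to0$. If $g<1/2$, then $\|W\|<1$ with probability tending to one, and this holds for every $x(0)$.

Integrating Eq. (4) along $\theta r$ gives $|y[r]|\le(\|K_N\|+\Delta)*|r|$. If this kernel has integral less than one, then $|r|\le|y|$ implies $\limsup_t|y|=0$. The time shifts of $r$ then tend to zero, and by continuity so does $x$.

The probability of silence is thus asymptotically at least $\mathbb P(\beta\sum_m g^m\|\Xi_m\|<1)$, which is positive. Markov's inequality and $\mathbb E\|\Xi_m\|\le2\sqrt k$ give the stated bound. If all trajectories tend to zero, the variational principle gives $h_{\rm top}=0$. ∎

***A single neuron.*** Next we take $k=1$ and let the young neuron store numbers in the intervals between its zero crossings. Computing with event times [11], multiplexing one nonlinear node in time [12], and reducing delayed relays to maps [13] are established ideas. Designed or trained feedback is also known to give a circuit rich dynamics [14,15]. Here the feedback passes through one tanh unit and all weights are drawn independently.

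**Theorem 2.** *Let $k=1$, $0<g<1$ and $\beta>0$.*

*(a) Let $\Omega\subset\mathbb R^\nu$ be compact, $F:\Omega\to\operatorname{int}\Omega$ continuous, and $\epsilon>0$. There are an integer $P$, a vector $\ell$ and $\eta>0$ such that the following has probability bounded away from zero as $N\to\infty$. For every $z_0\in\Omega$ there is a nonempty open set of initial states for which the zeros $t_1<t_2<\cdots$ of $y$ satisfy*

$$(t_n-t_{n-1})_{jP-\nu<n\le jP}=\ell+\eta z_j,\qquad z_j\in\Omega,\qquad |z_j-F(z_{j-1})|\le\epsilon\qquad(j\ge1).$$

*(b) With probability bounded away from zero as $N\to\infty$, $h_{\rm top}\ge1/5$, and the flow $\varphi_t$ satisfies $\liminf_t t^{-1}\log\|D\varphi_t\|\ge1/5$ on a nonempty open set.*

*Proof.* The map $H\mapsto H'+H$ is an isomorphism from $\mathcal K$ to $L^1$ that sends $p_{m+1}$ to $p_m$. The $p_m$ span a dense subspace of $L^1$, by uniqueness of the Laplace transform. So the series $\beta K$ has full support in $\mathcal K$. By Eq. (9), it is enough to construct one forcing kernel.

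*Step 1: a program.* We may take $F$ polynomial. Products can be written using squares, so $F$ is computed by a list of instructions of three kinds:

- $a_n$ is a linear combination of earlier values;
- $a_n=\kappa a_{n-1}^2$;
- $a_n=\kappa$.

The factor $\kappa\le1$ is undone by later linear instructions. Hence all values computed from inputs in $\Omega$ have modulus at most $B-1$, with $B$ independent of $\kappa$.

Repeat the list with an even period $P$, so that $z_j=(a_{jP-\nu+1},\dots,a_{jP})$ is mapped to $z_{j+1}=F(z_j)$. By starting with an idle step, copying the input and padding, we ensure that no instruction looks back more than $P-2$ steps.

Write $a_n=\tau_n-\tau_{n-1}$. On the relevant range each instruction takes the form

$$\sum_{j=1}^{P-1}c_{nj}(\tau_n-\tau_{n-j})-h_n(\tau_n-\tau_{n-2})=0,\qquad\sum_jc_{nj}=1.\tag{10}$$

For linear instructions $h_n=0$. For the other instructions $a_n=f(a_{n-1})$, take $c_{nj}=\delta_{j1}$ and $h_n(a+f(a))=f(a)$ for $|a|\le B$. For small $\kappa$ we can choose $h_n\in C_c^\infty$ with $|h_n'|\le1/2$. Put $c_{nj}=0$ for $j\ge P$.

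*Step 2: a kernel.* Choose increasing times with $t^0_{n+P}=t_n^0+1$ and $t_0^0<0<t_1^0$. Let $r^0=(-1)^n$ on $(t^0_n,t^0_{n+1})$. For a generic choice, the lag $l_{nj}=t_n^0-t^0_{n-j}$ determines $j$, and it determines $n$ modulo $P$ unless $P$ divides $j$. Generically, too, the Fourier coefficients of $r^0$ of order at most $P/2$ are nonzero.

With the appropriate sign, the trigonometric polynomial $Y^0=\pm\prod_{n=1}^P\sin\pi(t-t_n^0)$ has the sign of $r^0$, and its zeros are simple. Divide its Fourier coefficients by those of $r^0$. Multiply the resulting polynomial by a function in $C_c^\infty(1,4)$ whose integer translates sum to one. This gives a kernel $K^0$ with $K^0*r^0=Y^0$.

Now make a uniformly small change of $K^0$, preserving its integrals between consecutive lags, so that it is constant near every lag. This changes $Y^0$ little in $C^1$ and keeps its zeros. Set

$$s_n=|\dot Y^0(t_n^0)|,\qquad c^0_{nj}=2(-1)^jK^0(l_{nj})/s_n,$$

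so that $\sum_jc^0_{nj}=1$.

Let $\chi\in C_c^\infty$ equal the identity on a long interval about zero and have small second derivative. For each distinct lag $l=l_{nj}<4$ define

$$H_l=(-1)^js_n\big[(c_{nj}-c^0_{nj})\chi-\delta_{j2}h_n\big],\qquad K^\star(t)=K^0(t)+\frac12\sum_lH_l'\Big(\frac{t-l}\eta\Big).$$

This is unambiguous, because $H_l=-2K^0(l)\chi$ when $P$ divides $j$.

Let $\bar r$ be a square wave switching at times $t_m=t_m^0+\eta\tau_m$, with $|a_m|\le B$. Shift time so that $\tau_{n-1}=0$. There is a small $w>0$, independent of $\eta$, such that for small $\eta$ and $|\eta\tau|\le w$,

$$K^\star*\bar r\,(t_n^0+\eta\tau)=(-1)^n\eta s_n\Phi_n(\tau),$$

$$\Phi_n(\tau)=\sum_j\big[c^0_{nj}(\tau-\tau_{n-j})+(c_{nj}-c^0_{nj})\chi(\tau-\tau_{n-j})\big]-h_n(\tau-\tau_{n-2}).$$

Since $\sum_j(c_{nj}-c^0_{nj})=0$ and $\chi''$ is small, $\Phi_n'\ge1/4$ everywhere. For $|\tau|\le2B$, $\Phi_n$ is the left side of Eq. (10). Moreover $K^\star*\bar r=Y^0+O(\eta)$ within a period of $t_n^0$. So the next zero of $K^\star*\bar r$ is simple and falls where the program prescribes. Fix such a small $\eta$. We may assume that $K^\star$ vanishes on $[0,w]$.

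*Step 3: the network runs the program.* Suppose the network realizes $LK^\star$ with error one, and put $Y=y/L$. From now on $o(1)$ refers to $L\to\infty$, uniformly in the network, in $n$ and in the initial state.

For $t<0$, drive the open loop with the square wave that has $\tau_0=0$, last increments $z_0$, and all earlier increments zero. At time zero, displace the state by less than $\rho$ and close the loop. This gives an open set of initial states.

We prove by induction that $Y$ has a simple zero $t_n=t_n^0+\eta\tau_n$, that $a_n$ obeys its instruction up to $o(1)$, and that

$$|Y(t)|\ge c_0|t-t_n|\qquad\text{for }t\ge0,\quad t_{n-1}+w/2\le t\le t_n+w/2,\tag{11}$$

with $c_0>0$ independent of $L$ and $n$.

Let $\bar r$ switch at the earlier times $t_m$, and next at the time prescribed by the program. By Eq. (11) for earlier indices, $r=\tanh(LY)$ differs from $\bar r$ by $O(1/L)$ in $L^1$ on each past unit interval. Advance in steps of length $w$. On each step $K^\star*(r-\bar r)$ involves only earlier values, so Eq. (3) gives $Y=K^\star*\bar r+o(1)$ in $C^1$. This in turn gives $r-\bar r=o(1)$ in $L^1$ on that step. Boundedly many steps prove the claim for $n$.

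Errors do not accumulate, because Eq. (11) restores the bound $O(1/L)$ at each switching. Over one period we get $z_{j+1}=F(z_j)+o(1)\in\Omega$, and all $|a_n|\le B$. This proves (a).

*Step 4: expansion.* Take $F(z)=z^2(2-|z|^2)$ on the annulus $||z|-1|\le1/100$ in $\mathbb C$. In the coordinates $(\log|z|,\arg z)$ its derivative is diagonal. The first entry has modulus below $1/2$ and the second is $2$.

Perturb the past input by impulses $-2(-1)^m\theta_m$ at the times $t_m$, $m=-1,0$, and put $\theta_m=0$ for $m<-1$. This creates a tangent vector at time zero. Let $v(t)$ be the resulting closed-loop variation of $Y$. For $t>0$ the variation of $r$ is $\delta r=L\operatorname{sech}^2(LY)\,v$. Define

$$\theta_n=-v(t_n)/\dot Y(t_n)\quad(n\ge1),\qquad M_n=\max_{m\le n}|\theta_m|,\qquad M_n'=M_0+\sup_{0\le t\le t_n+w/2}|v|.$$

By Eqs. (3) and (11), the weight $L\operatorname{sech}^2(LY)$ has mass $2/|\dot Y(t_m)|+o(1)$ within $L^{-1/2}$ of $t_m$. Elsewhere it has mass $o(1)$ per unit time. Equation (4) gives $v=K^\star*\delta r+o(1)M_n'$ up to time $t_n+w/2$, and the first term is Lipschitz with constant $O(M_n')$. Hence

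$$v(t)=-2\sum_{m<n}(-1)^mK^\star(t-t_m)\,\theta_m+o(1)M_n'.$$

In particular $M_n'=O(M_{n-1})$. Also $\dot Y(t_n)=2\sum_m(-1)^mK^\star(t_n-t_m)+o(1)$, so

$$\sum_{m<n}(-1)^mK^\star(t_n-t_m)(\theta_n-\theta_m)=o(1)M_{n-1}.$$

Up to the same error, this is the linearization of the switching condition, and therefore of Eq. (10).

Let $\zeta_j\in\mathbb C$ collect the last two increments $\theta_n-\theta_{n-1}$ up to $n=jP$. Then

$$\zeta_{j+1}=DF(z_j)\zeta_j+o(1)M_{(j+1)P},\qquad M_{(j+1)P}\le(1+o(1))\big(M_{jP}+C_1|\zeta_j|\big),$$

with $C_1\ge1$ independent of $L$. Write $\zeta_j/z_j=\varrho_j+i\lambda_j$, and start from $\zeta_0=iz_0$. For large $L$ the conditions $|\varrho_j|\le\lambda_j$ and $M_{jP}\le10C_1\lambda_j$ pass from $j$ to $j+1$, with $\lambda_{j+1}\ge\frac32\lambda_j$. A period lasts less than two time units, and the Jacobian of the network is bounded. So the Lyapunov exponent is at least $\frac12\log\frac32>\frac15$.

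For the entropy, take $z_0=e^{i\alpha}$ with $0\le\alpha\le1/2$ and no displacement. The arguments of $z_j$ have lifts $\alpha_j$, continuous in $\alpha$, with $|\alpha_{j+1}-2\alpha_j|\le1/10$. There are thus at least $2^{j-2}$ trajectories whose values of $\alpha_j$ differ pairwise by at least one.

For any two of them, some $\alpha_i$ with $i\le j$ differs by an amount in $[1,2.2]$. Some zeros $t_n,t_n'$ with $n\le jP$ then differ by at least $\eta/4$. At the first such $n$ they differ by $O(\eta)$, so Eq. (11) separates the two values of $Y(t_n')$ by $c_0\eta/4$. Hence $h_{\rm top}\ge\frac12\log2$. ∎

***Fast chaos.*** The kernels just constructed are special. With more young neurons, chaos becomes typical.

**Theorem 3.** *There is an absolute constant $h_0>0$ with the following property. For $0<g<1$ and $\epsilon>0$ there is $k_0$ such that, for every fixed $k\ge k_0$ and every fixed $\beta\ge\beta_0(k,g,\epsilon)$,*

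$$\liminf_{N\to\infty}\mathbb P\big(h_{\rm top}\ge h_0\sqrt\beta\,\big)\ge1-\epsilon.$$

We look for states in which all but $d$ young neurons are saturated. Since $K(t)\approx\Xi_0t$ for small $t$, the remaining ones obey a second-order equation on the time scale $\beta^{-1/2}$. Their motion is too fast to release the saturated neurons. We first need one chaotic equation of this type.

**Lemma 2.** *For some $d$ and some real $d\times d$ matrix $A_0$, the equation $v''=A_0\tanh v$ has a compact hyperbolic set $\Gamma$ on which the flow is a suspension of the full two-shift.*

*Proof.* By the Smale–Birkhoff theorem it suffices to find a hyperbolic periodic orbit with a transverse homoclinic orbit. This configuration persists under small $C^1$ perturbations [16]. Consider, for $z,\tilde z\in\mathbb C$ and $u,\tilde u\in\mathbb R$,

$$\begin{aligned}z''&=\tilde z+i(|z|^2-1)z, &\tilde z''&=z,\\ u''&=\tilde u+(1+\lambda^2)u-2u^3+\mu\operatorname{Re}z,\qquad &\tilde u''&=-\lambda^2u.\end{aligned}\tag{12}$$

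The first line has the solution $z=-\tilde z=e^{it}$. In the rotating frame its linearization has characteristic polynomial

$$\big((s+i)^4-1\big)\big((s-i)^4-1\big)-4s\big((s^2+1)^2+1\big).$$

For imaginary $s$ the first term is real and the second is imaginary. So the only imaginary root is $s=0$, and it is simple. The periodic orbit is therefore hyperbolic.

For $\mu=0$ the second line has a saddle at the origin, with exponents $\pm1,\pm\lambda$. Its homoclinic orbits are the nonzero solutions in $H^1(\mathbb R)$ of

$$u=J_\lambda*u^3,\qquad J_\lambda(t)=\frac{e^{-|t|}-\lambda e^{-\lambda|t|}}{1-\lambda^2}.$$

At $\lambda=0$ this integral equation is solved by $\operatorname{sech}t$. Its linearization there is the identity minus a compact operator, with kernel spanned by the odd function $\operatorname{sech}'$.

Now $J_\lambda\to J_0$ in $H^1$, and $u\mapsto u^3$ is smooth from $H^1$ to $L^1$. The implicit function theorem on even functions gives solutions $u_\lambda\to\operatorname{sech}$. The kernel dimension is upper semicontinuous, so the kernel is spanned by $u_\lambda'$. Bounded solutions of the variational equation decay exponentially, and are therefore multiples of the velocity. Fix a small $\lambda>0$.

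Palmer [17] proved that such a nondegenerate homoclinic orbit gives a transverse homoclinic point under small periodic forcing, provided the Melnikov function has a simple zero. Here the energy

$$\tfrac12u'^2-\tfrac12(1+\lambda^2)u^2+\tfrac12u^4-u\tilde u-\tilde u'^2/(2\lambda^2)$$

changes at rate $\mu u'\cos t$. The Melnikov function is therefore

$$\int u_\lambda'(t)\cos(t+\alpha)\,dt=\sin\alpha\int u_\lambda(t)\cos t\,dt.$$

The last integral is close to $\pi\operatorname{sech}(\pi/2)$, so the zero at $\alpha=0$ is simple. Since Eq. (12) is triangular, it has the required configuration for small $\mu\ne0$.

It remains to embed Eq. (12). With $q=(z,u)\in\mathbb R^3$ it reads $q''=L_1q+\tilde q+\Psi(q)$, $\tilde q''=L_2q$, where $\Psi$ is a homogeneous cubic. Cubes of linear forms span the cubics, so $\Psi(q)=-\frac13C_1(C_0q)^3$ for matrices $C_0,C_1$, with $C_1$ surjective.

Complete $C_1$ to an invertible matrix by rows $C_2$. Introduce $h$ with $\tilde q=C_1h$, and append the equation $(C_2h)''=C_2\big(h-\frac13(C_0q)^3\big)$. This is a hyperbolic linear equation driven by $q$, so the configuration is preserved. For some matrix $\mathcal B$, the full system is

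$$(q,h)''=\mathcal B\,\big(q,\ h-\tfrac13(C_0q)^3\big).$$

The linear map $\mathcal S(q,h)=(\delta^2q,\ \delta C_0q+\delta^3h)$ satisfies

$$\mathcal S^{-1}\tanh\mathcal S(q,h)=\big(q,\ h-\tfrac13(C_0q)^3\big)+O(\delta^2)$$

in $C^1$ on bounded sets. Take $A_0=\mathcal S\mathcal B\mathcal S^{-1}$ with $\delta$ small. ∎

Let $Q=\int K=\sum_m g^m\Xi_m$. Given $\epsilon_0\in(0,1/2)$, a *pinned state* consists of a set $S$ of $d$ young neurons and a vector $\bar r\in[-1,1]^k$ such that

$$\|(\Xi_0)_{SS}-A_0\|<\epsilon_0,\qquad|\bar r_S|<\epsilon_0,\qquad(Q\bar r)_S=0,\tag{13}$$

$$\bar r_a=\pm1\quad\text{and}\quad\bar r_a(Q\bar r)_a>0\qquad\text{for all }a\in T:=S^c.\tag{14}$$

**Lemma 3.** *There are absolute constants $\epsilon_0,h_0>0$ such that, almost surely, if a pinned state exists then $\beta K$ forces $h_{\rm top}\ge h_0\sqrt\beta$ for all sufficiently large $\beta$.*

*Proof.* The Fourier transform of $K$ is $\xi^2B(\xi)$, where $B(\xi)=\sum_m g^m\Xi_m\xi^m$ and $\xi=1/(1+i\omega)$ lies on the circle $|\xi-\frac12|=\frac12$.

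Almost surely $B_{SS}$ is invertible on this circle. This is clear at $\xi=0$ and $\xi=1$. For the other points, condition on everything except the traces of $(\Xi_0)_{SS}$ and $(\Xi_1)_{SS}$. Each nonreal $\xi$ is singular for only finitely many values of this pair. The singular triples thus form a real-analytic set of dimension at most one, and its projection to the plane of traces is null.

Put $A=(\Xi_0)_{SS}$ and expand $B_{SS}^{-1}$ at $\xi=0$. The Wiener–Lévy theorem gives a matrix $A_1$ and finite matrix measures $\mu_1,\mu_2$ on $\mathbb R$ with the following property. For $v$ bounded with two bounded derivatives, and $\mathcal Dv=A^{-1}\ddot v+A_1\dot v+\mu_1*v$,

$$K_{SS}*\mathcal Dv=v,\qquad K_{TS}*\mathcal Dv=\mu_2*v.\tag{15}$$

Let $f(v,v_1)=(v_1,A_0\tanh v)$, and let $w_0(\sigma)$ be any orbit in $\Gamma$. For a bounded forcing $e$, consider

$$\frac{dw}{d\sigma}=\vartheta f(w)+(0,e),\qquad\vartheta=1-\langle f(w_0),w-w_0\rangle.$$

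The linearization at $w_0$ contracts the direction $f(w_0)$ at rate $|f(w_0)|^2$, and is hyperbolic modulo that direction. It is therefore invertible on bounded functions, uniformly in $w_0$. By contraction, for each small $\epsilon_1$ there is $\epsilon_2$ such that $\|e\|_\infty\le\epsilon_2$ gives a unique solution with $|w-w_0|\le\epsilon_1$. It has $1/2\le\vartheta\le2$. By uniqueness and Arzelà–Ascoli, it depends continuously on $e$, from weak-\* to locally uniform convergence.

In the time $t=\beta^{-1/2}\int_0^\sigma\vartheta$ we have $w=(v,\beta^{-1/2}\dot v)$ and $\ddot v=\beta(A_0\tanh v+e/\vartheta)$.

Now let the network realize $\beta K$ with error $\delta$, and put $E[r]=y[r]-\beta K*r$. Consider the compact convex set of pairs $(e,r)$ with $\|e\|_\infty\le\epsilon_2$, $r\in\mathcal R$ and $|r_T-\bar r_T|\le\beta^{-2}$. On it define the continuous map

$$\begin{aligned}
r_S^+&=\phi\big(v+\beta K_{ST}*(r_T-\bar r_T)+E_S[r]\big),\\
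r_T^+&=\phi\big(\beta(Q\bar r)_T+\mu_2*v+\beta K_{TT}*(r_T-\bar r_T)+E_T[r]\big),\\
e^+&=\vartheta\big[A(r_S^+-\bar r_S)-\beta^{-1}A(A_1\dot v+\mu_1*v)-A_0\tanh v\big].
\end{aligned}$$

By Eq. (14), $r_T^+-\bar r_T$ is exponentially small in $\beta$. By Eq. (13), $|e^+|\le C(\epsilon_0+\delta)+O(\beta^{-1/2})$, where $C$ depends only on $A_0$. For small $\epsilon_0,\delta$ and large $\beta$ the map preserves the set, and the Schauder–Tychonoff theorem gives a fixed point.

At the fixed point $\beta(r_S-\bar r_S)=\mathcal Dv$. Equations (13) and (15) then give $r=\phi(y[r])$, so we have a bounded trajectory of the closed network. The quantity $\Pi=(y_S,\beta^{-1/2}\dot y_S)$ is a continuous function of the network state. By Eq. (3) it stays within $2\epsilon_1$ of the reparametrized orbit $w_0$.

Choose $\epsilon_1$ so small that two orbits of the suspension, started on its base and staying $5\epsilon_1$-close after increasing time changes, read the same symbols meanwhile. This is possible because the phase of the suspension is continuous and the two halves of its base are disjoint compact sets. Let $T_0$ bound the return time. The $2^j$ words of length $j$ then give $2^j$ trajectories whose images under $\Pi$ are $\epsilon_1$-separated within time $2jT_0/\sqrt\beta$. So we may take $h_0=\log2/(2T_0)$. ∎

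***Pinned states.*** It remains to show that pinned states exist. The mean number of fully saturated fixed points of an asymmetric network is only one [18,19]. Freeing $d$ neurons raises the mean to order $k^{d/2}$. The count does not concentrate, so we use the conditioning method of Robinson and Wormald [20,21], with traces in place of cycle counts.

**Lemma 4.** *For $0<g<1$, a pinned state exists with probability tending to one as $k\to\infty$.*

*Proof.* The matrix $G=\sqrt{1-g^2}\,Q$ is standard Gaussian. A candidate consists of a set $S$ and signs $\sigma\in\{\pm1\}^T$. It determines $\bar r_S=-G_{SS}^{-1}G_{ST}\sigma$. Let $\mathcal Z$ count the candidates that satisfy Eqs. (13) and (14).

*First moment.* Equation (13) involves only the rows in $S$. It requires $G_{ST}\sigma$, whose coordinates have variance $k-d$, to lie in an ellipsoid of volume proportional to $|\det G_{SS}|$. Its probability is therefore $\pi_k\sim c_1k^{-d/2}$ with $c_1>0$. Given these rows, Eq. (14) has probability $2^{-(k-d)}$. Thus $\mathbb E\mathcal Z=\binom kd\pi_k\to\infty$.

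*Second moment.* The pairs with $(S',\sigma')=(S,\pm\sigma)$ contribute $2\mathbb E\mathcal Z$. For any other pair, let $k'=k-|S\cup S'|$, and let the signs disagree at $j$ of these $k'$ places. Condition on the rows in $S\cup S'$, and let $\pi\alpha$ be the angle between $\bar r$ and $\bar r'$.

Each remaining row passes both tests with probability $\alpha/2$ where the signs disagree, and $(1-\alpha)/2$ where they agree. Summing over the signs at these places gives the binomial weight

$$B_j=\binom{k'}j\alpha^j(1-\alpha)^{k'-j},\qquad\cos\pi\alpha=1-2j/k+O(1/k).$$

Since $|\bar r-\bar r'|^2\ge\max(4j,1/4)$, we have $\alpha\ge c\sqrt{(j+1)/k}$. Chernoff's bound gives $B_j\le e^{-c\sqrt k}$ when $j/k$ is below a small constant, and by symmetry when it is near one.

On $(0,1)$ the function $s-\pi^{-1}\arccos(1-2s)$ vanishes only at $s=1/2$, where its slope is $1-2/\pi$. Hoeffding's bound therefore disposes of the other terms with $|j-k/2|>k^{0.6}$. In the remaining range the local limit theorem gives, uniformly,

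$$B_j\sim\sqrt{\frac2{\pi k}}\exp\Big[-\frac2k\Big(1-\frac2\pi\Big)^2\Big(j-\frac k2\Big)^2\Big],$$

and these values sum to $(1-2/\pi)^{-1}+o(1)$.

We still need the rows in $S\cup S'$ in this range. In each such row, form the sums over the $k'$ common columns with signs $\sigma$ and with signs $\sigma'$. They are Gaussian, with variance $k'$ and correlation $o(1)$, and they are independent of the block indexed by $S\cup S'$. Given that block, the two copies of Eq. (13) have probability at most $Ck^{-d}|\det G_{SS}\det G_{S'S'}|$.

Overlapping pairs $S,S'$ form a fraction $O(1/k)$ of all pairs, so they are negligible. For disjoint pairs, the $2d$ sign tests concern the other $2d$ sums, with thresholds that are $O(1)$ given the block. By dominated convergence these rows succeed with probability $(1+o(1))4^{-d}\pi_k^2$. There are $4^d$ choices of the remaining signs. Altogether,

$$\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}\to\frac1{1-2/\pi}=\exp\sum_{l\ge1}m_l^2,\qquad m_l=\frac{(2/\pi)^{l/2}}{\sqrt l}.\tag{16}$$

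*Conditioning on traces.* The variables

$$\Theta_l=l^{-1/2}\big[\operatorname{tr}(G/\sqrt k)^l-\mathbf 1_{l\text{ even}}\big]$$

converge jointly to independent standard Gaussians ([22]; see also [4, Proposition 3.6]). We claim that, under the law tilted by $\mathcal Z/\mathbb E\mathcal Z$, their limit is shifted by $(m_l)$.

The tilted law is a mixture of the laws conditioned on one successful candidate. Under such a law put $e=\bar r/|\bar r|$. We can write

$$G=\tilde G(I-ee^{\mathsf T})+he^{\mathsf T}+\mathcal E.$$

Here $h_S=0$, the $\sigma_ah_a$ for $a\in T$ are independent half-normal variables, and $\tilde G$ is standard Gaussian and independent of $(e,h)$. The matrix $\mathcal E$ is supported on the rows in $S$. Its norm is bounded in probability, because in those rows the conditioning affects only $G_{SS}$ and $G_{ST}\sigma$, which remain tight. So $\mathcal E/\sqrt k$ changes the traces by $o(1)$.

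Let $X=\tilde G(I-ee^{\mathsf T})/\sqrt k$, and work conditionally on $e$. The row $e^{\mathsf T}X$ is independent of $(I-ee^{\mathsf T})X$. Hence $e^{\mathsf T}X^i\xi\to0$ for $i\ge1$ and any vector $\xi$ of tight norm independent of $X$. It follows that

$$\operatorname{tr}(X+\xi e^{\mathsf T})^l=\operatorname{tr}X^l+(e^{\mathsf T}\xi)^l+o(1)$$

in probability. The choice $\xi=\tilde Ge/\sqrt k$ recovers $\tilde G/\sqrt k$ and has $e^{\mathsf T}\xi\to0$. The choice $\xi=h/\sqrt k$ has $e^{\mathsf T}\xi\to\sqrt{2/\pi}$. Comparing the two proves the claim.

Now set

$$f=\min\Big\{M,\ \exp\sum_{l\le L}\big(m_l\Theta_l-m_l^2/2\big)\Big\}.$$

Expand the square in $\mathbb E(\mathcal Z/\mathbb E\mathcal Z-f)^2$ and use Eq. (16) and the two Gaussian limits. As $k\to\infty$ and then $M\to\infty$, it tends to

$$\exp\sum_{l\ge1}m_l^2-\exp\sum_{l\le L}m_l^2,$$

which vanishes as $L\to\infty$. For every $s>0$,

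$$\mathbb P(\mathcal Z=0)\le\mathbb P(f\le s)+s^{-2}\,\mathbb E(\mathcal Z/\mathbb E\mathcal Z-f)^2.$$

The exponent in $f$ is asymptotically Gaussian, with mean and variance bounded uniformly in $L$. Letting $s\to0$ last gives $\mathbb P(\mathcal Z=0)\to0$. ∎

*Proof of Theorem 3.* By Lemma 4, a pinned state exists with probability at least $1-\epsilon/2$ when $k\ge k_0$. By Lemma 3 and Fatou's lemma, $\beta K$ forces $h_{\rm top}\ge h_0\sqrt\beta$ with probability at least $1-\epsilon$ for all large $\beta$. Now apply Eq. (9). ∎

***Applications.*** In the neurogenesis model of [2], these results reduce the number of young neurons needed for positive entropy from a fraction of $N$ to a constant. They also mark the limit of the effective gain as a description. With one young neuron, $\Lambda_1$ can converge to any value above $g^2$, and at each such value both silence and chaos keep positive probability. The outcome depends on the realization of the kernel in Eq. (2), which does not self-average. The mechanism also differs from the coherent chaos of [23], where a rank-one term organizes a circuit that is already chaotic. Here the mature neurons stay in their linear range and only supply memory.

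Several questions remain. We have not estimated the probability in Theorem 2, and our construction presumably makes it very small. The chaotic set in Theorem 3 is not shown to attract, and we do not know whether $\beta_0$ can be lowered to the mean field value $\sqrt{(1-g^2)/k}$ for large $k$. For $1/2\le g<1$, Theorem 1 covers only mature circuits that start near rest. Finally, the weights here have mean zero, and networks obeying Dale's law would need a separate analysis.
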